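# When is chopthin optimal? Resampling noise against effective sample size under weak observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter keeps its effective sample size (ESS) high by resampling, and pays for this with noise. We ask how little noise is enough to sustain a given ESS, where noise means the sum of squared changes to the weights. We answer this for bootstrap filters on uniformly ergodic hidden Markov models, in a limit of weak observations, many particles and long runs. We find the long-run weight distribution, ESS and noise of the chopthin algorithm of Gandy and Lau in closed form. If its ratio bound $\eta$ is at least $\eta_c=5.77\ldots$, then no unbiased, weight-conserving strategy with the same average number of particles sustains the same ESS with less noise. For $4\le\eta<\eta_c$ there is a strategy that does. We determine the whole trade-off curve.

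## 1 Introduction

Resampling has two effects. It evens out the weights of the particles, which raises the ESS, and it perturbs the weight carried by each of them. Most schemes return equal weights and limit the perturbation by being used only occasionally. The chopthin algorithm [6] is used at every step. It thins light particles, chops heavy ones, and keeps all weights within a ratio $\eta$ of each other. The evidence that this works better is empirical, both in filtering [6] and, recently, in decoding from language models [1].

The optimality results for resampling that we know of treat one step at a time. Fearnhead and Clifford [5] minimise the squared change in the weights when a particle set has to be reduced, and we adopt their measure of noise. Webber [13] and Li et al. [10] minimise one-step variances by sorting the particles. Such results do not say how uneven the weights should be left for later steps.

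Rules that act only on weights outside an interval have long been used in particle transport [2], and Kouritzin [8] studies them for filtering. The analysis closest in regime to ours is that of Chopin et al. [3]. They compare equal-weight schemes under weak observations, for a fixed number of particles.

Here we compare chopthin, over a whole run, with all unbiased strategies that conserve weight. A competitor may use the positions and history of the particles, return any weights, and vary the number of particles. For uniformly ergodic signals, in the limit (1) below, chopthin is optimal exactly when $\eta\ge\eta_c\approx5.773$. The value $3+\sqrt8\approx5.828$, which was chosen in [6] for an unrelated reason, lies just inside this range.

Section 2 describes the setting. Section 3 finds the long-run behaviour of chopthin. Section 4 proves the matching lower bound and completes the trade-off curve. Section 5 makes a comparison with equal-weight resampling.

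## 2 The Setting

### 2.1 Model and strategies

The signal $X_t$ is a stationary Markov chain with kernel $P$ and invariant law $\nu$. It is uniformly ergodic: for some $\theta<1$,
$$\|P^j\varphi\|_\infty\le C\theta^j\|\varphi\|_\infty\quad\text{whenever }\nu(\varphi)=0 .$$
Given the signal, the observations $Y_t$ are independent, with density $1+\delta g(X_t,\cdot)$ relative to their marginal law $q$. Thus $g$ has mean zero in each argument. We assume that $g$ is bounded and that $\iint g^2\,d\nu\,dq=1$.

The filter starts from $N$ independent draws from $\nu$, each of weight 1, and runs for $T$ steps. At step $t$ it holds $n_t$ particles $x_i$, with weights $w_i$ summing to $N$. It first reweights them:
$$w_i'=w_i\xi_i,\qquad \xi_i=\frac{1+\delta g(x_i,Y_t)}{1+\delta\bar g_t(Y_t)},\qquad \bar g_t=\frac1N\sum_iw_i\,g(x_i,\cdot).$$
It then resamples, replacing particle $i$ by finitely many copies with positive weights of total $W_i\ge0$. Finally each copy moves independently according to $P$.

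Let $\mathcal F_t$ and $\mathcal G_t$ be the history of the observations and the algorithm just before and just after the $t$th reweighting. Write $\langle Z_t\rangle=T^{-1}\sum_{t=1}^T\mathbb EZ_t$. A *strategy* is any way of resampling, based on $\mathcal G_t$ and fresh randomness, such that:

- (i) $\mathbb E(W_i\mid\mathcal G_t)=w_i'$ for all $i$ (unbiasedness);
- (ii) $\sum_iW_i=N$ (conservation of weight);
- (iii) $\langle n_t\rangle\le N$ (budget).

Put $\pi_t(f)=N^{-1}\sum_if(w_i)$, $\pi'_t(f)=N^{-1}\sum_if(w'_i)$ and $D_t=N^{-1}\sum_i(W_i-w_i')^2$. We judge a strategy by
$$S=\langle\pi_t(w^2)\rangle=\langle N/\mathrm{ESS}_t\rangle,\qquad R=\delta^{-2}\langle D_t\rangle .$$
Weights change appreciably over about $\delta^{-2}$ steps, and $R$ is the noise added in that time.

All limits are taken along an arbitrary sequence with
$$\delta\to0,\qquad N\delta^2\to\infty,\qquad T\delta^2\to\infty, \tag{1}$$
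while $P$, $q$, $g$ and $\eta$ stay fixed. Constants $C$ do not depend on $\delta$, $N$, $T$ or $t$.

### 2.2 The chopthin algorithm

We use the main version in [6], with the particles in any order. Fix $\eta\ge4$, write $b=\eta a/2$, and let
$$h_a(w)=\min(w/a,1)+(w/b-1)_+ .$$
The threshold $a=a_t$ solves $\sum_ih_a(w_i')=N$. If there are several solutions then no particle is changed, and we take the largest.

A particle with $w'_i<a$ survives with probability $w'_i/a$ and then has weight $a$. Survivors are drawn systematically, so their number is within less than 1 of its mean.

Any other particle has $K_i=\lfloor h_a(w_i')\rfloor+m_i$ copies. The $N_U=\sum m_i$ places needed to reach $N$ are allocated systematically, in proportion to the fractional parts $r_i$ of $h_a(w'_i)$. The copies share the weight $w_i'+\zeta r_i$ equally, where $\zeta$ enforces (ii).

Chopthin satisfies (i) and (ii), returns $N$ weights in $[a,\eta a]$, and has $\mathbb E(K_i\mid\mathcal G_t)=h_a(w'_i)$ [6]. In particular all weights lie in $[1/\eta,\eta]$.

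The bound on the number of survivors gives $|\zeta|\sum r_i<a$ and $|N_U-\sum r_i|<1$. If $N_U\ge2$, it follows that $N_U/\sum r_i<2$. Hence
$$m_i\le2,\qquad\text{and } m_i=2\text{ only if }r_i>1/2. \tag{2}$$

### 2.3 The effect of reweighting

The first lemma says that reweighting acts on the weights like independent geometric Brownian motions.

**Lemma 1.** *Assume (i) and (ii). Let $f\in C^2[0,\infty)$, with $f''$ Lipschitz and compactly supported, and let $\Delta_t=\pi_t'(f)-\pi_t(f)$. Then $|\mathbb E(\Delta_t\mid\mathcal F_t)|\le C\delta^2$. If $S$, $R$ and $\langle n_t\rangle/N$ stay bounded, then also*
$$\big\langle|\mathbb E(\Delta_t\mid\mathcal F_t)-\delta^2\pi_t(w^2f''/2)|\big\rangle=o(\delta^2),\qquad\langle|\Delta_t|^2\rangle=o(\delta^2).$$

*Proof.* Let $\nu_t$ be the law of $X_t$ given $Y_1,\dots,Y_{t-1}$, which is also its law given $\mathcal F_t$. Bayes' formula gives $|\nu_{t+1}(\varphi)-\nu_t(P\varphi)|\le C\delta\|\varphi\|_\infty$. Iterating, $|\nu_t(\varphi)|\le C\delta\|\varphi\|_\infty$ when $\nu(\varphi)=0$. So, given $\mathcal F_t$, the density of $Y_t$ is $1+O(\delta^2)$.

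We have $\xi_i-1=\delta(g(x_i,Y_t)-\bar g_t(Y_t))+O(\delta^2|\bar g_t(Y_t)|)$ and
$$f(w\xi)-f(w)=wf'(w)(\xi-1)+\tfrac12w^2f''(w)(\xi-1)^2+O(\delta^3w).$$
Therefore
$$\mathbb E(\Delta_t\mid\mathcal F_t)=\frac{\delta^2}{2N}\sum_iw_i^2f''(w_i)\,q\big(g(x_i,\cdot)^2\big)+O\big(\delta^3+\delta^2q(|\bar g_t|)\big), \tag{3}$$
$$\Delta_t=\frac\delta N\sum_iw_if'(w_i)\,g(x_i,Y_t)+O\big(\delta^2+\delta|\bar g_t(Y_t)|\big). \tag{4}$$
The first claim follows from (3).

For the others we show that weights and positions decouple. Let $F$ be one of $w$, $wf'(w)$ and $w^2f''(w)$. Then $F$ is Lipschitz, $F(0)=0$, and $|F(x+y)-F(x)-F(y)|\le Cxy$. The last bound holds because $F'$ is Lipschitz in the first two cases and $O(w)$ in the third. Thus dividing a weight $W$ into pieces $\omega_j$ changes the sum of $F$ by at most $C(W^2-\sum\omega_j^2)$.

Let $A_t(\varphi)=N^{-1}\sum_iF(w_i)\varphi(x_i)$. Accounting in turn for reweighting, the change from $w_i'$ to $W_i$, division and movement, we get
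$$\mathbb E|A_{t+1}(\varphi)-A_t(P\varphi)|\le C\|\varphi\|_\infty\,\epsilon_t,$$
where
$$\epsilon_t=\delta+\frac1N\mathbb E\sum_i|W_i-w'_i|+\mathbb E\Big[\frac1N\sum_iW_i^2-\pi_{t+1}(w^2)\Big]+\sqrt{\frac{\mathbb E\pi_{t+1}(w^2)}N}.$$
Average over $t<T$. By Cauchy–Schwarz the second term contributes $O(\delta\sqrt R)$ and the fourth $O(\sqrt{S/N})$. By (i),
$$N^{-1}\mathbb E\sum_i W_i^2\le(1+C\delta)\,\mathbb E\pi_t(w^2)+\mathbb ED_t,$$
so the third term telescopes and contributes $O(1/T+\delta S+\delta^2R)$. The average of $\epsilon_t$ therefore tends to zero.

If $\nu(\varphi)=0$, iteration gives $\mathbb E|A_t(\varphi)|\le C\|\varphi\|_\infty(N^{-1/2}+\sum_{j<t}\theta^{t-1-j}\epsilon_j)$. Hence $\langle|A_t(\varphi)|\rangle\le o(1)\|\varphi\|_\infty$, uniformly over such $\varphi$.

Taking $F=w$ and $\varphi=g(\cdot,y)$ gives $\langle q(|\bar g_t|)\rangle\to0$. Taking $F=w^2f''$ and $\varphi(x)=q(g(x,\cdot)^2)-1$ in (3) gives the second claim. Taking $F=wf'$ in (4) gives $\langle|\Delta_t|\rangle=o(\delta)$. As $|\Delta_t|\le C\delta$, the third claim follows. ∎

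When the weights stay in a fixed compact interval, the lemma applies to any function that is smooth near that interval.

## 3 Long-Run Behaviour of Chopthin

The answer involves the tent function $\tau(y)=\min(y,2-y)_+$, which has integral 1. A *window* is an interval $I=[\alpha,c]$ with $0<\alpha\le1<c\le2$. For a window define
$$\mu_j=\int_I\tau(y)y^{j-2}dy,\qquad\bar w=\frac{\mu_1}{\mu_0},\qquad S_I=\frac{\mu_0\mu_2}{\mu_1^2},\qquad R_I=\frac{\mu_0(1-\mu_2)}{\mu_1^2}.$$
Let $\pi^I$ be the law with density $\tau(y)/(\mu_0y^2)$ on $I$, rescaled to have mean 1. Its second moment is $S_I$.

We also set $\mathcal Lf(s)=s^2\int_I\tau(y)f''(sy)\,dy$. With $f_s(y)=f(sy)$, integration by parts gives
$$-\mathcal Lf(s)=\big[\alpha f_s'(\alpha)-f_s(\alpha)\big]+\big[2f_s(1)-f_s(c)-(2-c)f_s'(c)\big]. \tag{5}$$
The two brackets will be the effects of thinning and of chopping. In this section $I=[4/\eta,2]$.

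**Theorem 1.** *For chopthin with $\eta\ge4$, in the limit (1), $\langle|\pi_t(f)-\pi^I(f)|\rangle\to0$ for every continuous $f$. Moreover*
$$S\to S_I=\frac{(\eta^2-8)\big(1+\log(\eta/8)\big)}{4(\eta\log2-2)^2},\qquad R\to R_I=\frac{2\big(1+\log(\eta/8)\big)}{(\eta\log2-2)^2}. \tag{6}$$

The difficulty is that the threshold depends on all the weights, so the dynamics are nonlinear. We first describe one step without assuming that the threshold settles down. Let $b_t=\eta a_t/2$ and $s_t=b_t/2$, so that $[a_t,b_t]=s_tI$. Let $k_t=\pi_t'((1-w/a_t)_+)$ be the expected fraction of particles deleted, and let $H_t=\pi_{t+1}((w/b_t-1)_+^2)$.

**Lemma 2.** *For chopthin, $\langle k_t\rangle=O(\delta^2)$, $\langle H_t\rangle=o(\delta^2)$ and $\langle D_t\rangle=\langle k_ta_t^2\rangle+o(\delta^2)$. For every smooth $f$ on $(0,\infty)$,*
$$\big\langle|\pi_{t+1}(f)-\pi'_t(f)+k_t\mathcal Lf(s_t)|\big\rangle=o(\delta^2). \tag{7}$$

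*Proof.* Write $\bar k=\langle k_t\rangle$, $u_i=(1-w_i'/a_t)_+$ and $v_i=(w_i'/b_t-1)_+$. The equation for $a_t$ says that $\sum u_i=\sum v_i=Nk_t$. We first show that
$$\Big\langle\frac1N\sum_i(u_i^2+v_i^2)+H_t\Big\rangle=o(\bar k+\delta^2). \tag{8}$$

Set $a_0=1$, so that $H_0=0$. As $a_t$ is the largest solution, $a_t\ge\min w_i'\ge(1-C\delta)a_{t-1}$. Hence $v_i\le(w_i/b_{t-1}-1)_++C\delta<2$, and
$$N^{-1}\sum v_i^2\le H_{t-1}+C\delta k_t.$$
By (2), $K_i\le4$, so particle $i$ is chopped with probability at least $v_i/3$. Apart from the adjustment by $\zeta$, each piece then exceeds $b_t$ by at most $b_tv_i/4$. The adjustments total less than 1. Thus
$$\mathbb E(H_t\mid\mathcal G_t)\le N^{-1}\sum(v_i^2-v_i^3/4)+C/N .$$
Summing these two bounds over $t$ gives $\langle N^{-1}\sum v_i^3\rangle\le C(\delta\bar k+1/N)$. Cauchy–Schwarz and $1/N=o(\delta^2)$ now give (8) for the $v_i$, and hence for $H_t$.

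Fix $\epsilon\in(0,1)$. If $a_t\le(1+\epsilon)a_{t-1}$, then $u_i\le\epsilon+C\delta$ for all $i$. Otherwise, for small $\delta$,
$$v_i\le(w_i/b_{t-1}-1-\epsilon/2)_+\le(w_i/b_{t-1}-1)_+^2/\epsilon,$$
and so $k_t\le H_{t-1}/\epsilon$. In both cases $N^{-1}\sum u_i^2\le(\epsilon+C\delta)k_t+H_{t-1}/\epsilon$. As $\epsilon$ is arbitrary, (8) follows.

By Taylor expansion, thinning changes the sum of $f$ by
$$Nk_t\big(a_tf'(a_t)-f(a_t)\big)+O\Big(1+\sum u_i^2\Big).$$
By (2), $K_i\ge3$ implies $v_i>1/2$. Chopping therefore changes the sum by
$$\sum_{w_i'\ge a_t}(K_i-1)\big(2f(b_t/2)-f(b_t)+O(v_i)\big)+O(1).$$
Here $\sum(K_i-1)$ equals the number of deleted particles, which is $Nk_t+O(1)$, and $\mathbb E(K_i-1\mid\mathcal G_t)=v_i$. By (5) and (8), we obtain (7) with $o(\bar k+\delta^2)$ on the right.

Take $f=w^2$, for which $\mathcal Lf(s_t)=2\mu_2s_t^2$ is bounded away from zero. Summing over $t$ and using the first claim of Lemma 1 gives $\bar k\le C(\delta^2+1/T)+o(\bar k+\delta^2)$. So $\bar k=O(\delta^2)$. Finally,
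$$\mathbb E(D_t\mid\mathcal G_t)=a_t^2N^{-1}\sum u_i(1-u_i)+O(1/N),$$
and (8) gives the claim about $D_t$. ∎

Now consider complex powers $f(w)=w^p$. For these,
$$\mathcal Lf(s)=p(p-1)s^p\,\Theta(p),\qquad\Theta(p)=\int_I\tau(y)y^{p-2}dy .$$
If $p$ is a zero of $\Theta$, chopthin leaves $\pi_t(w^p)$ unchanged to leading order, *whatever the threshold*. These moments therefore evolve linearly. The next lemma shows that they all decay, and that they determine the distribution. The device resembles Richardson's moments for Hele-Shaw flow [11], and part (b) is in the spirit of the theory of mean-periodic functions [12].

**Lemma 3.** *(a) Every zero $p$ of $\Theta$ has $\operatorname{Re}\,p(p-1)<0$.*

*(b) Let $m$ be a finite positive measure on $I$. If $M(p)=\int y^p\,dm$ vanishes at each zero of $\Theta$ to at least the same order, then $m$ is a multiple of $\tau(y)y^{-2}dy$.*

*Proof.* Let $Z$ have density $2/y^2$ on $[1,2]$. Integration by parts gives
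$$p\,\Theta(p)=\mathbb EZ^p-\alpha^p,\qquad\mathbb EZ^p=\frac{2^p-2}{p-1}. \tag{9}$$

(a) Let $p=x+iy$ with $y^2\le x(x-1)$. We must show that $\Theta(p)\ne0$. As $\Theta(0)>0$, assume $p\neq0$.

If $x\le0$, then $|\mathbb EZ^p|<1\le|\alpha^p|$. Otherwise $x\ge1$ and $|\alpha^p|\le1$, so it suffices to show that $|\mathbb EZ^p|>1$. For $x\ge2$,
$$|2^p-2|\ge2(x-1)>\sqrt{(x-1)(2x-1)}\ge|p-1| .$$
For $1\le x\le2$, the argument of $Z^p$ lies in an interval of length at most $\sqrt2\log2<1$. Hence $|\mathbb EZ^p|\ge\cos(1/2)\,\mathbb EZ=2\log 2\,\cos(1/2)>1$.

(b) The function $M/\Theta$ is entire, and of order at most 1 by Hadamard's factorisation theorem [9]. By (9) it is $O(|p|^2)$ on the rays $\arg p=\pm\pi/4$, where $|M|\le C|2^p|$. It is $O(|p|)$ on the rays $\arg p=\pm3\pi/4$, where $|M|\le C|\alpha^p|$.

By the Phragmén–Lindelöf principle [9], an entire function of order less than 2 that grows polynomially on the sides of a right-angled sector does so inside it. Hence $M/\Theta$ is a polynomial. By the second bound it equals $A+Bp$, and $A$ and $B$ are real.

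By (9), $m$ then has an atom of mass $-B$ at $\alpha$, and a density that tends to $B/2$ as $y\uparrow2$. Positivity forces $B=0$. ∎

*Proof of Theorem 1.* We have $S\le\eta$, and $R$ is bounded by Lemma 2, so all of Lemma 1 applies.

Let $p$ be a zero of $\Theta$ of order $d$, and let $f_j=w^p(\log w)^j$ for $j<d$. Then $\mathcal Lf_j\equiv0$. Also $w^2f_j''$ equals $p(p-1)f_j$ plus a linear combination of the $f_l$ with $l<j$. Put $z_t=\pi_t(f_j)$, which is bounded. Summing $|z_{t+1}|^2-|z_t|^2$ over $t$ and using Lemmas 1 and 2 gives
$$O\Big(\frac1{T\delta^2}\Big)=\operatorname{Re}\big(p(p-1)\big)\,\langle|z_t|^2\rangle+O\Big(\sum_{l<j}\langle|\pi_t(f_l)|\rangle\Big)+o(1).$$
By Lemma 3(a) and induction on $j$, $\langle|\pi_t(f_j)|^2\rangle\to0$.

Choose $t$ uniformly from $\{1,\dots,T\}$. The pair $(\pi_{t+1},s_t)$ ranges over a compact space, so consider any subsequential limit in law $(\pi,s)$. Almost surely, $\pi$ has mass 1 and mean 1, and it is supported on $sI$ because $\langle H_t\rangle\to0$. It also annihilates the countably many functions $f_j$ above. Lemma 3(b) gives $\pi=\pi^I$. This proves the first claim, and $S\to S_I$.

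With $f=w^2$, Lemmas 1 and 2 give
$$\delta^2S=2\mu_2\langle k_ts_t^2\rangle+o(\delta^2),\qquad\delta^2R=\alpha^2\langle k_ts_t^2\rangle+o(\delta^2).$$
As $\alpha^2/2=1-\mu_2$, we get $R\to R_I$. The formulas (6) follow from $\mu_0=1+\log(\eta/8)$, $\mu_1=2\log2-4/\eta$ and $\mu_2=1-8/\eta^2$. ∎

The limiting weights span a ratio of only $\eta/2$. Table 1 compares the limit $1/S_I$, a harmonic time average of $\mathrm{ESS}/N$, with the large-$N$ guarantee $4\eta/(\eta+1)^2$ of [6].

**Table 1.** Long-run ESS and noise of chopthin.

| $\eta$ | $4$ | $3+\sqrt8$ | $10$ | $28$ | $114$ |
|---|---|---|---|---|---|
| guaranteed $\mathrm{ESS}/N$ | 0.64 | 0.50 | 0.33 | 0.13 | 0.03 |
| $1/S_I$ | 0.973 | 0.938 | 0.864 | 0.693 | 0.500 |
| $R_I$ | 1.028 | 0.328 | 0.101 | 0.0149 | 0.0012 |

## 4 Optimality

### 4.1 Balanced windows

Call a window $[\alpha,c]$ *balanced* if
$$\frac1\alpha+\frac1c\ge\frac2{\bar w},\qquad\text{with equality if }c<2 .$$

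**Lemma 4.** *The window $[4/\eta,2]$ is balanced if and only if $\eta\ge\eta_c$, where $\eta_c\approx5.773$ is the unique root in $(4,\infty)$ of*
$$(\eta+2)(\eta\log2-2)=4\eta\big(1+\log(\eta/8)\big).$$
*Every $\sigma>1$ equals $S_I$ for some balanced window $I$.*

*Proof.* Put $u_0=1/c$, $u_1=1/\alpha$ and $\kappa(u)=\tau(1/u)/u$. The function $\kappa$ strictly increases on $[1/2,1]$ and equals $u^{-2}$ on $[1,\infty)$. A window is balanced when
$$B:=\mu_0-\frac{u_0+u_1}2\mu_1=\int_{u_0}^{u_1}\Big(u-\frac{u_0+u_1}2\Big)\kappa(u)\,du$$
is at most zero, with equality if $c<2$.

Fix $c$. Then $B>0$ at $u_1=1$, and $B\to-\infty$ as $u_1\to\infty$. In between, $\partial^2B/\partial u_1^2=(u_1-u_0)\kappa'(u_1)/2<0$. So $B$ changes sign exactly once, at a point $u_1(c)$ that is continuous in $c$. Taking $c=2$ gives the first claim.

Since $B<0$ when $u_0=1<u_1$, we have $u_1(c)\to1$ as $c\downarrow1$. The balanced windows therefore form a continuous curve from $\{1\}$ to $[0,2]$. At the first end $S_I\to1$, because $1\le S_I\le c/\alpha$. At the other end $S_I\to\infty$, by (6). ∎

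Fix a balanced window $I$. Define $\psi$ and $\gamma$ by
$$\psi(w)=\lambda\Big[\Big(\frac1\alpha-\frac1{\bar w}\Big)^2-\Big(\frac1w-\frac1{\bar w}\Big)^2\Big]=1-\gamma+\frac{2\lambda}{\bar ww}-\frac\lambda{w^2},$$
where $\lambda>0$. Because $I$ is balanced, $\{\psi>0\}\cap(0,2)=(\alpha,c)$. We choose $\lambda$ so that $\int_I\tau\psi=1$. The function $\psi$ is increasing and concave on $(0,\bar w]$, and decreasing afterwards.

**Lemma 5.** *(a) The function $G(s)=\int\tau(y)\psi_+(sy)\,dy$ satisfies $G(s)<G(1)=1$ for $s\ne1$. Moreover $\gamma>0$.*

*(b) Every window $J\neq I$ has $R_J+\gamma S_J>R_I+\gamma S_I=\lambda/\bar w^2$.*

*Proof.* (a) We use a single-crossing argument [7]. Let $\tau_s(y)=\min(y,2s-y)_+$ and $\chi(y)=y\psi_+'(y)$. Then $s^3G'(s)=\int\tau_s\chi$. Also $\int\tau\chi=2\lambda(\mu_0-\mu_1/\bar w)=0$. Hence
$$s^3G'(s)=\int\Big(\tau_s-\frac{\tau_s(\bar w)}{\tau(\bar w)}\,\tau\Big)\chi .$$
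The function $\chi$ is nonnegative below $\bar w$, nonpositive above it, and nonzero almost everywhere on $I$.

For $s>1$, the ratio $\tau_s/\tau$ is nondecreasing on $(0,2)$ and not constant on $I$, and $\tau$ vanishes beyond 2. So $G'(s)<0$. For $s<1$ the ratio is nonincreasing, and it is not constant on $I$ if $s>1/2$. So $G'(s)\ge0$, strictly when $s>1/2$. Finally $(1-\gamma)_+=G(\infty)<1$.

(b) Mark the quantities of $J$ by primes and let $s=\bar w/\bar w'$. Then
$$(1-\gamma)\mu_2'+\lambda\mu_0'/s^2=\int_J\tau(y)\psi(sy)\,dy\le G(s)\le1 .$$
Equality holds throughout exactly when $J=I$. Multiply by $\mu_0'/\mu_1'^2$ and rearrange. ∎

### 4.2 A lower bound for all strategies

We pass from windows to arbitrary strategies by a verification argument, as in stochastic control. This needs a function of the weight whose sum cannot be lowered by dividing a particle, into equal or unequal pieces.

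By Lemma 5(a), $\psi(\bar w)>1>\psi(\infty)$. So $\psi=1$ at exactly two points $y_1<\bar w<y_2$. Let $\beta$ be the product of $\psi_+-1$ and the function that is 1 on $[0,2y_2]$, is 0 on $[3y_2,\infty)$, and is linear in between. Then $\beta$ is Lipschitz with compact support, and $\beta\ge\max(-1,\psi-1)$. Define $V$ by $V''=2\beta$ and $V(0)=V'(0)=0$.

**Lemma 6.** *$V(x+y)\le V(x)+V(y)$ for all $x,y\ge0$.*

*Proof.* Let $\Gamma(x,y)=V(x+y)-V(x)-V(y)$. As $\beta\le0$ beyond $y_2$, $\Gamma$ is nonincreasing in each variable beyond $y_2$. So it attains its maximum at a point with $x\le y\le y_2$.

Suppose this maximum is positive. Then $x>0$. Also $x\ne y$, because $\Gamma(x,x)=2x^2(G(x)-1)\le0$.

Put $z=x+y$ and $U(w)=\int_x^w\beta$. The gradient of $\Gamma$ vanishes, so $U(x)=U(y)=U(z)=0$. By Rolle's theorem, $x<y_1<y<y_2<z$. Hence $U\ge0$ on $[0,x]$ and $U\le0$ on $[x,y]$. We have
$$\tfrac12\Gamma(x,y)=\int_y^zU-\int_0^xU .$$
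We show that this is not positive. Let $r=\min(x,\alpha)$ and $d=x-r$.

Since $\beta\ge-1$, with equality on $[0,r]$,
$$U(z-t)\le t\le U(r-t)\qquad(0\le t\le r). \tag{10}$$
If $d=0$, integrating (10) finishes the proof.

If $d>0$, let $y'=\min(y,\bar w)$. On $[x,y']$ the function $\beta=\psi-1$ is concave and has integral $U(y')\le0$. Hence $\beta(y)\le\beta(y')\le-\beta(x)$. Concavity also gives $\beta'\le\psi'(x)$ on $[x,z]$ and $\beta'\ge\psi'(x)$ on $[\alpha,x]$, almost everywhere. For $0\le t\le d$ it follows that
$$\beta(y+t)\le-\beta(x)+t\psi'(x)\le-\beta(x-t).$$
Therefore $U(y+t)\le U(x-t)$ for $0\le t\le d$. Integrating this and (10) gives $\int_y^zU\le\int_0^xU$, a contradiction. ∎

**Theorem 2.** *Let $I$ be balanced, and let $\gamma>0$ be as above. In the limit (1), all strategies satisfy*
$$\liminf\,(R+\gamma S)\ge R_I+\gamma S_I .$$

*Proof.* Passing to a subsequence, we may assume that $R$ and $S$ are bounded. Let $f(w)=V(\bar ww)/\bar w^2$.

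By Lemma 6, the sum of $f$ over the copies of particle $i$ is at least $f(W_i)$. As $\beta\ge-1$, the function $f(w)+w^2$ is convex. Jensen's inequality and (i) give
$$\mathbb E\pi_{t+1}(f)\ge\mathbb E\pi_t'(f)-\mathbb ED_t .$$
Since $|f(w)|\le Cw$, property (ii) shows that $\pi_t(f)$ is bounded. Summing over $t$ and applying Lemma 1, we find $R\ge\langle\pi_t(w^2f''/2)\rangle-o(1)$. Now
$$\tfrac12w^2f''(w)\ge w^2\big(\psi(\bar ww)-1\big)=-\gamma w^2+(2w-1)\lambda/\bar w^2 .$$
By (ii) and (iii), $R\ge-\gamma S+\lambda/\bar w^2-o(1)$. Lemma 5(b) identifies the constant. ∎

### 4.3 The trade-off curve

Call a strategy with $S\to\sigma$ and $R\to\rho$ *optimal* if every strategy with $\limsup S\le\sigma$ has $\liminf R\ge\rho$.

**Theorem 3.** *For each $\sigma>1$ there is exactly one balanced window $I$ with $S_I=\sigma$. In the limit (1), some strategy has $S\to\sigma$ and $R\to R_I$, and it is optimal. Chopthin with $\eta\geq4$ is optimal if and only if $\eta\ge\eta_c$.*

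*Proof.* Lemma 4 gives the existence of $I$. If two balanced windows had the same $S_I$, Lemma 5(b) would make each $R_I$ smaller than the other. Any strategy attaining $(S_I,R_I)$ is optimal by Theorem 2.

If $c=2$, chopthin attains this pair by Theorem 1. This covers exactly the values $\eta\ge\eta_c$. For $\eta<\eta_c$ the window of chopthin is not balanced, so by Lemma 5(b) the balanced window with the same $S_I$ has strictly smaller $R_I$. It remains to attain $(S_I,R_I)$ when $c<2$.

Fix $s\in(1/\bar w,1/\alpha)$. Assign the interval $[0,\alpha s]$ to each weight $w_i'<\alpha s$, and the interval $[cs,2s]$ to each weight $w_i'>cs$. Round these weights by the pivotal method [4]: while two of them are interior to their intervals, make a mean-zero random transfer between them that brings at least one to an endpoint. Then delete zero weights and halve every weight above $cs$.

This satisfies (i) and (ii), and at most one weight is left unrounded. Afterwards no weight exceeds $cs$, and at most two are below $\alpha s$. So for small $\delta$ the next step is well defined, and $n_t\le CN$.

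Put $u_i=(1-w_i'/(\alpha s))_+$ and $v_i=(w_i'/s-c)_+/(2-c)$. These are $O(\delta)$ for all but two particles. The expected change in the sum of a smooth $f$ is found, up to $O(1)$, by interpolating linearly between the outcomes at the endpoints. It equals $\sum u_i$ times the first bracket in (5), plus $\sum v_i$ times the second, plus $O(1+\delta\sum(u_i+v_i))$.

Let $\bar k=\langle N^{-1}\sum u_i\rangle$. Counting particles shows that $\langle N^{-1}\sum v_i\rangle=\bar k+O(1/N+1/T)$. Thus
$$\langle\pi_{t+1}(f)-\pi_t'(f)\rangle=-\bar k\,\mathcal Lf(s)+o(\bar k+\delta^2).$$
As in Lemma 2, taking $f=w^2$ gives $\bar k=O(\delta^2)$. The same interpolation gives
$$\langle D_t\rangle=s^2\big(\alpha^2+(2-c)^2\big)\bar k+o(\delta^2)=2s^2(1-\mu_2)\bar k+o(\delta^2).$$
So Lemma 1 applies. Choosing $f''=2w^{j-2}$ on $sI$ yields
$$\langle\pi_t(w^j)\rangle=2\bar k\delta^{-2}s^j\mu_j+o(1),\qquad j=0,1,2 .$$
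The left side is 1 for $j=1$, which determines $\bar k$. We obtain
$$\frac{\langle n_t\rangle}N\to\frac1{s\bar w}<1,\qquad S\to s\bar w\,S_I,\qquad R\to s\bar w\,R_I .$$
In particular (iii) holds eventually. Letting $s\downarrow1/\bar w$ sufficiently slowly completes the proof. ∎

At $\eta=\eta_c$ we have $1/S_I\approx0.939$. In this setting, chopthin is thus optimal for every long-run ESS up to about $0.939N$. Beyond that, it pays to raise a heavy weight at random before halving it.

## 5 Discussion

### 5.1 How much is lost by returning equal weights?

Eliminating $\eta$ from (6) shows that the least possible noise at $S=\sigma$ is asymptotic to
$$\frac{e^2}8\,\sigma\exp\big(-8(\log2)^2\sigma\big)\qquad(\sigma\to\infty).$$
So the noise falls exponentially in $N/\mathrm{ESS}$. For periodic resampling it falls at best polynomially.

**Example 1.** Apply systematic resampling every $\lceil u/\delta^2\rceil$ steps, for a fixed $u>0$. Then $R\le1/(4u)$, and $S$ is bounded because $\mathbb E(\xi_i^2\mid\mathcal F_t)\le1+C\delta^2$. By Lemma 1, the mean weight distribution, averaged over periods, solves the forward equation of geometric Brownian motion in the limit. Hence
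$$\liminf S\ge\frac{e^u-1}u,\qquad\liminf R\ge\frac{\mathbb E\big[\{W\}(1-\{W\})\big]}u,$$
where $\log W$ is normal with mean $-u/2$ and variance $u$, and $\{W\}$ is the fractional part. For large $u$ the second bound is at least $e^{-u/8+o(u)}$, so $R\ge S^{-1/8+o(1)}$.

The choice $u=\log2$ corresponds to resampling when the ESS has halved. Evaluated numerically, the two bounds are then about $1.443$ and $0.26$. Chopthin with $\eta=28$ has limits of about $1.442$ and $0.0149$. It sustains the same ESS with about one seventeenth of the noise.

### 5.2 What does the criterion leave out?

Suppose each particle carries an independent mark of mean 0 and variance 1 that the strategy cannot see. Then $\mathbb ED_t/N$ is the variance that resampling adds to the weighted mean of the marks. The criterion gives no credit for cancellation between nearby particles, which sorting exploits [10, 13]. Theorem 3 therefore does not rank strategies by the mean squared error of a particular estimate.

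## 6 Summary

For uniformly ergodic signals, in the limit (1), we have found the least resampling noise that sustains any given long-run ESS below $N$. We have also found the equilibrium of chopthin, and shown that the unmodified algorithm attains this least noise exactly when $\eta\ge\eta_c$.

The results do not cover informative observations, a fixed number of particles, or signals that are not uniformly ergodic, which include the two simulation models of [6]. The strategy that beats chopthin below $\eta_c$ meets the particle budget on average only. We have not determined whether the same gain is possible with exactly $N$ particles at every step.

## References

1. M. Ahmadi, S. Azizi, E. Baghaei Potraghloo, M. Kamal and M. Pedram. Chopthin-consensus power sampling: a diversity-preserving approach to LLM decoding. arXiv:2609.12243, 2026.
2. T. E. Booth. *MCNP Variance Reduction Examples*. Los Alamos report LA-UR-12-25907.
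3. N. Chopin, S. S. Singh, T. Soto and M. Vihola. On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* 50, 2022.
4. J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 1998.
5. P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. *J. R. Stat. Soc. B* 65, 2003.
6. A. Gandy and F. D.-H. Lau. The chopthin algorithm for resampling. arXiv:1502.07532, 2015.
7. S. Karlin. *Total Positivity*. Stanford University Press, 1968.
8. M. A. Kouritzin. Residual and stratified branching particle filters. *Comput. Statist. Data Anal.* 111, 2017.
9. B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.
10. Y. Li, W. Wang, K. Deng and J. S. Liu. Stratification and optimal resampling for sequential Monte Carlo. arXiv:2004.01975, 2020.
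11. S. Richardson. Hele Shaw flows with a free boundary produced by the injection of fluid into a narrow channel. *J. Fluid Mech.* 56, 1972.
12. L. Schwartz. Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.* 48, 1947.
13. R. J. Webber. Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583, 2019.
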